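# The Modality Focusing Law: Minimax Rates for Crossmodal Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Crossmodal knowledge distillation (KD) trains a student on one modality with help from a teacher that sees another. Xue et al. (2023) described such data by a modality Venn diagram (MVD) and hypothesized that transfer depends on how modality-general the teacher is. We determine the minimax exponent of the student's test error in the MVD, for unknown nonlinear generators of smoothness $s>1$ and with no independence assumption on the latent features. Let $d_a$ and $d_b$ be the latent dimensions of the teacher and student modalities. We first prove a quantitative form of the hypothesis. A teacher that never errs, and whose logit has a modality-specific part of relative size $\sigma$, yields error $(\sigma/m)^{s/(s+d_b-1)}+m^{-s/d_b}$ from $m$ pairs, up to logarithms. We then find the optimal rate when the teacher may be retrained on those pairs. Finally, we solve the problem without a pretrained teacher. On a fully labeled sample, a training-only modality improves the exponent if and only if $d_a-d_b<s-1/s$.

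## 1 Introduction

Knowledge distillation fits a student to the outputs of a teacher (Hinton et al., 2015). In its crossmodal form the two models read different inputs, such as audio and video of one event (Gupta et al., 2016). The teacher may then rely on evidence that the student cannot see.

Xue et al. (2023) observed that a more accurate crossmodal teacher can produce a worse student. Their MVD splits the latent features into a modality-general block and two modality-specific blocks. Their modality focusing hypothesis (MFH) says that the student improves as the teacher relies more on the general block. Their theorem bounds the training loss of linear binary classifiers with identity generators. They left open the test error, nonlinear generators, multiple classes, and the separation of general from specific features.

How much can a teacher's modality reduce the student's error, and when is it of no use? We answer these questions with matching upper and lower bounds.

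- We prove a focusing law. It gives the student's minimax error as a function of the teacher's modality-specific part, with teacher accuracy held at 100% (Theorem 1).
- We show that making teacher and student agree on the training pairs uses a perfect teacher at the optimal exponent (Theorem 2).
- Without a pretrained teacher, we find the minimax $K$-class error for any numbers of labels and pairs. This gives a sharp criterion for when the second modality helps (Theorem 3).
- We show that agreement separates the general features under arbitrary dependence between the blocks, provided every combination of them can occur (Proposition 1).

## 2 Related Work

### 2.1 Unimodal KD

Phuong and Lampert (2019) analyze distillation between linear classifiers, and Menon et al. (2021) explain soft labels through variance reduction. In both works the teacher's output is a function of the student's input, so it has no modality-specific part.

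### 2.2 Crossmodal KD

Vapnik and Vashist (2009) and Lopez-Paz et al. (2016) argue that training-only inputs can speed up learning, under assumptions on the rates that teacher and student achieve. Xie et al. (2025) give a mutual-information condition that suffices for a gain in a Gaussian linear model. Jo and Um (2026) derive an exact gain identity for linear smoothers under squared loss, and show that teacher risk does not determine its sign. These results concern particular procedures. Our lower bounds apply to every procedure.

### 2.3 Multimodal Data Relations

Von Kügelgen et al. (2021) and Daunhawer et al. (2023) identify shared latent blocks at the population level. Lyu et al. (2022) prove a finite-sample upper bound for latent matching with independent blocks. Song et al. (2026) obtain minimax rates for shared linear subspaces. Learning by agreement goes back at least to Breiman and Friedman (1985) and Blum and Mitchell (1998).

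Two of our ideas come from variance estimation under rough random design (Aronow and Lopatto, 2026; Dobriban et al., 2026). One is to compare residuals at unusually close design points. The other, used for the lower bound by Aronow and Lopatto, is to randomize the design so that finitely many moments match. Our observations are noiseless and a whole decision boundary must be hidden, so the exponents differ and we need our own construction.

## 3 On the Value of an Accurate Teacher

Let $x^a$ be the teacher's input, $x^b$ the student's input and $y$ the label. Ordinary crossmodal KD minimizes $\rho\mathcal L_{task}+(1-\rho)\mathcal L_{kd}$, where the second term compares the student with a teacher logit $\varphi(x^a)$. For any weight, temperature and architecture, the resulting student is a function of the triples $(x_i^b,y_i,\varphi(x_i^a))$.

Consider a case with a general feature $z\in\mathbb R^2$, a teacher-specific feature $u\in\mathbb R^6$ and a student-specific feature $w\in\mathbb R^2$. The inputs are unknown maps of $(z,u)$ and $(z,w)$ with smoothness $s=2$, and $y=\operatorname{sign}z_1$. Table 1 lists the exponents given by our theorems.

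*Table 1: The best worst-case student error from $m$ labeled pairs is $m^{-e+o(1)}$.*

| Additional information | Teacher accuracy | $e$ |
|---|---|---|
| None | – | 0.40 |
| Raw inputs $x_i^a$, no pretrained teacher | – | 0.40 |
| Teacher with logit $z_1(1+u_1)$, $\lvert u_1\rvert\le 1/2$ | 100% | 0.40 |
| Teacher retrained as in Theorem 2 | 100% | 0.45 |
| Teacher with logit $z_1$ | 100% | 0.50 |

Three teachers with the same decisions give three different exponents. *Which quantity sets the exponent, and how far can training improve it?*

## 4 Proposed Theory

### 4.1 The Modality Venn Diagram with Nonlinear Generators

Let $I=[-\frac12,\frac12]$. The latent blocks are $z\in I^{d_0}$, $u\in I^{d_{sa}}$ and $w\in I^{d_{sb}}$, each of dimension at least one. Put $d_a=d_0+d_{sa}$ and $d_b=d_0+d_{sb}$.

Fix $s>1$ and set $\ell=\lceil s\rceil-1$. The $C^s$ norm bounds all derivatives up to order $\ell$ and the $(s-\ell)$-Hölder seminorm of those of order $\ell$. Fix also a constant $L$, large enough in terms of $s$ and the dimensions.

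A probability measure $\mu$ on $I^p$ is *regular* if its density is at most $L$ and $\mu(B(x,r))\ge r^p/L$ for all $x\in\operatorname{supp}\mu$ and $r\le1$. This is a form of the strong density condition of Audibert and Tsybakov (2007). An instance of the MVD satisfies three rules.

**Generation rule.** We have $x^a=g^a(z,u)\in\mathbb R^{D_a}$ and $x^b=g^b(z,w)\in\mathbb R^{D_b}$. Each generator has a left inverse defined on the whole ambient space. The generators and these inverses have $C^s$ norm at most $L$.

**Coverage rule.** There are regular measures $\mu_a,\mu_b$ with supports $S_a,S_b$ such that the law $P$ of $(z,u,w)$ is carried by $S=I^{d_0}\times S_a\times S_b$ and
$$P\ge \nu/L,\qquad \nu=\mathrm{Leb}\otimes\mu_a\otimes\mu_b .$$

**Decision rule.** The label is the argmax of $K\ge2$ distinct affine functions of $z$. If $\mathcal B$ is the union of the hyperplanes on which two of them tie, then $P(\operatorname{dist}(z,\mathcal B)\le r)\le Lr$ for all $r$.

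Coverage is what makes $u$ and $w$ specific: neither restricts the possible values of the other. Their dependence is otherwise arbitrary. Xue et al. require $y$ to be a linear argmax both of $(z,u)$ and of $(z,w)$. On the product set $S$, fixing $w$ shows that $y$ is then an affine argmax of $z$, as above.

The learner knows $s,L,K$ and the dimensions, and outputs a classifier of $x^b$. *Minimax error* means expected misclassification probability, maximized over instances and minimized over learners. The *binary MVD* is the case $y=\operatorname{sign}z_1$.

### 4.2 The Modality Focusing Law

Write
$$e(d)=\frac{s}{s+d-1}.$$
This is the classical exponent for learning a smooth boundary in dimension $d$ from noiseless labels (Korostelev and Tsybakov, 1993). Constants $c,C$ never depend on the sample sizes or on $\sigma$, and all statements are for large sample sizes.

In the binary MVD, call $\varphi$ a *perfect teacher of specificity $\sigma$* if $\|\varphi\|_{C^s}\le L$ and $F=\varphi\circ g^a$ satisfies
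$$z_1F(z,u)\ge z_1^2/L,\qquad |F(z,u)-F(z,u')|\le\sigma|z_1|\qquad(z\in I^{d_0};\ u,u'\in S_a).\tag{1}$$
Such a teacher never errs. The number $\sigma$ bounds the relative effect of specific features on its logit.

**Theorem 1 (Focusing law).** *In the binary MVD, let the learner observe $m$ independent triples $(x^b,y,\varphi(x^a))$, where $\varphi$ is an unknown perfect teacher of known specificity $\sigma\in[0,1]$. The minimax error $R$ satisfies*
$$c\Big[\Big(\frac{\sigma}{m\log m}\Big)^{e(d_b)}+m^{-s/d_b}\Big]\le R\le C\Big[\Big(\frac{\sigma\log m}{m}\Big)^{e(d_b)}+\Big(\frac{\log m}{m}\Big)^{s/d_b}\Big].$$

The reason is that a point at distance $x$ from the boundary locates it to within $\sigma x$. Near a boundary patch of width $h$, the closest sample has $x\approx1/(mh^{d_b-1})$. Balancing $\sigma x$ against $h^s$ gives the first term.

Now suppose that labeled data in modality $a$ are unlimited, and that the teacher may be retrained in any way.

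**Theorem 2 (Optimal focusing).** *In the binary MVD, let the learner know the law of $(x^a,y)$ and observe $m$ independent pairs $(x^a,x^b)$. The minimax error is $m^{-e_{\rm foc}+o(1)}$, where*
$$e_{\rm foc}=\min\Big\{\frac s{d_b},\ \Big(1+\frac{s-1}{d_a}\Big)e(d_b)\Big\}.$$

This is the rate of Theorem 1 at $\sigma=m^{-(s-1)/d_a}$. Our last theorem removes the pretrained teacher.

**Theorem 3 (Value of a second modality).** *In the $K$-class MVD, let the learner observe $m$ independent pairs, of which the first $n\le m$ are labeled. Put*
$$e_{\rm pair}=\min\Big\{\frac s{d_b},\ \frac{s(s+1)}{s\,d_a+d_b}\Big\}.$$
*For every $\eta>0$, the minimax error $R$ satisfies*
$$R\ge c\Big[n^{-e(d_0)}+\min\{n^{-e(d_b)},\,m^{-e_{\rm pair}-\eta}\}\Big],$$
$$R\le C\Big[(\tfrac{\log n}n)^{e(d_0)}+\min\{(\tfrac{\log n}n)^{e(d_b)},\,m^{-e_{\rm pair}+\eta}\}\Big].$$
*If the inputs $x^a$ are withheld, the minimax error is $n^{-e(d_b)+o(1)}$ for every $m$. Consequently, when $m=n$, modality $a$ improves the exponent if and only if*
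$$d_{sa}-d_{sb}<s-\frac1s.\tag{2}$$

The upper bounds in Theorems 2 and 3 use the convex set of *aligned pairs*
$$\mathcal F=\{(\varphi,\psi):\ \|\varphi\|_{C^s},\|\psi\|_{C^s}\le L,\quad \varphi(x_i^a)=\psi(x_i^b)\ \text{for all }i\}.$$
It contains each coordinate of $z$, read through the two left inverses. We say that an event has *overwhelming probability* if it fails with probability $O(m^{-j})$ for every $j$, uniformly over instances.

**Proposition 1 (Agreement separates the general features).** *Fix $\eta>0$ and $w_0\in S_b$. With overwhelming probability, every $(\varphi,\psi)\in\mathcal F$ satisfies, on $S$ and with $\tau(z)=\psi(g^b(z,w_0))$,*
$$|\nabla(\varphi\circ g^a-\tau)|\le m^{-\frac{s-1}{\max(d_a,d_b)}+\eta},\qquad|\psi\circ g^b-\tau|\le m^{-e_{\rm pair}+\eta}.$$

Appendix A proves the upper bounds. Appendix B proves the lower bounds and ends with remarks on their scope.

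### 4.3 Implications

**Equal accuracy, unequal students.** Xue et al. predicted that, of two equally accurate teachers, the more modality-general one teaches better. Theorem 1 proves this in the minimax sense, with a polynomial gap. At $\sigma=1$, a perfect teacher's logits give no better exponent than the labels do, whatever the distillation loss.

**Agreement is enough.** Their feature-ranking algorithm begins by training two networks with an agreement penalty. Theorem 2 shows that exact agreement, subject to the teacher keeping its margin, attains the optimal exponent.

**The shared fraction does not decide the outcome.** Fix $d_0$ and $d_{sb}$, and let $\gamma=d_0/(d_0+d_{sa}+d_{sb})$ be their shared fraction. Then (2) reads $\gamma>d_0/(d_0+2d_{sb}+s-1/s)$, which agrees with the MFH. But exchanging the modalities preserves $\gamma$ and can reverse the verdict. In Table 1, raw pairs give no gain. With the roles exchanged, they raise the exponent from $2/9$ to $1/4$.

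## 5 Conclusion and Future Work

In the nonlinear MVD, the value of a perfect teacher is set by the modality-specific part of its logit. Agreement on pairs reduces that part at the optimal rate. Without a pretrained teacher, criterion (2) decides whether the second modality improves the exponent on a labeled sample. Open directions are (i) teachers trained on a finite separate sample, (ii) noisy labels and non-invertible generators, and (iii) whether gradient training attains these rates.

## Appendix A: Proofs of the Upper Bounds

Write $P=\nu/L+(1-1/L)P'$. With overwhelming probability, the sample then contains $\lfloor m/2L\rfloor$ independent draws from $\nu$. It likewise contains a Poisson process with mean measure $(m/2L)\nu$. These subsamples are used only in the analysis.

### A.1 Sampling inequalities

Let $\mu$ be regular on $I^p$ and let $h_1\le h\le1$. Cut $I^{d_0}$ into congruent boxes with first side of order $h_1$ and other sides of order $h$. Cut $\operatorname{supp}\mu$ into the Voronoi regions of a maximal $h$-separated subset. A *cell* is the product of one piece of each kind. Unless stated otherwise, $h_1=h$.

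By regularity, each cell has $\mathrm{Leb}\otimes\mu$-measure of order $h_1h^{d_0+p-1}$ and lies in a box of comparable volume. Every polynomial $q$ of degree at most $2\ell$ satisfies
$$\sup_{\rm box}q^2\le C\cdot(\text{mean of }q^2\text{ on the cell}).\tag{3}$$
To see this, rescale the box to the unit cube. By compactness of the normalized polynomials, the volume of $\{|q|\le\vartheta\sup|q|\}$ tends to zero with $\vartheta$, uniformly in $q$. The density is at most $L$, so for a small fixed $\vartheta$ this set carries at most half of the cell's mass.

We use the matrix Chernoff bound (Tropp, 2012) as in Cohen et al. (2013). Take independent random points, each possibly absent, whose total mean measure is $M\nu'$ for a probability measure $\nu'$. Put $\|f\|_M^2=M^{-1}\sum_if(x_i)^2$. If a linear space $V$ satisfies $\|f\|_\infty^2\le B\|f\|^2_{L^2(\nu')}$, then for $0<\vartheta<1$,
$$\big|\|f\|_M^2-\|f\|_{L^2(\nu')}^2\big|\le\vartheta\|f\|_{L^2(\nu')}^2\quad\text{for all }f\in V,\tag{4}$$
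except with probability $2\dim(V)e^{-\vartheta^2M/3B}$.

Suppose that (4) holds with $\vartheta\le\frac12$ for the piecewise polynomials. By (3), the supremum of such a function on a cell is at most $C$ times its root mean square over the sample points in that cell. Hence least-squares projection onto this space is bounded in the sup norm. By Taylor's theorem, any $E$ of bounded $C^s$ norm also satisfies
$$\sup_{\rm cell}|E|\le C\big(h^s+\max_{x_i\in\rm cell}|E(x_i)|\big).\tag{5}$$

**Lemma 1.** *Let $\mu,\mu'$ be regular in dimensions $p,p'$, and let $d=d_0+\max(p,p')$. Take points $(z_i,u_i,w_i)$ as above, with $\nu'=\mathrm{Leb}\otimes\mu\otimes\mu'$. Fix $0<\eta<1$ and put $h=M^{-(1-\eta)/d}$. Except with probability $Ce^{-cM^{\eta/3}}$, all $F,G$ of $C^s$ norm at most one satisfy*
$$\sup_{\operatorname{supp}\nu'}|F(z,u)-G(z,w)|\le C\big(h^s+\max_i|F(z_i,u_i)-G(z_i,w_i)|\big).$$

*Proof.* Let $V_0,V_1,V_2$ be the piecewise polynomials at scale $h$ in $z$, in $(z,u)$ and in $(z,w)$, of degree at most $\ell$ in each block. Since $\nu'$ is a product, $V_1\ominus V_0$ is orthogonal to $V_2\ominus V_0$. So (3) gives $B=Ch^{-d}$ for $V=V_1+V_2$. Apply (4) with $\vartheta=M^{-\eta/3}$.

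Let $\Pi_j$ be the empirical least-squares projection onto $V_j$. Inequality (4) passes to the quotient norms on $V/V_0$. By polarization, the empirical cosine between $V_1/V_0$ and $V_2/V_0$ is at most $2\vartheta$. Thus, for bounded $G_0\in V_2$,
$$\|(\Pi_2\Pi_1)^kG_0-\Pi_0G_0\|_\infty\le Ch^{-d/2}(2\vartheta)^{2k}\le h^s$$
for a large constant $k$.

Take $F_0\in V_1$ and $G_0\in V_2$ to be piecewise Taylor approximations of $F$ and $G$. Let $\Delta$ be the bracket in the statement. On the sample, $F_0-G_0=O(\Delta)$. So, in the sup norm,
$$\Pi_1G_0=F_0+O(\Delta),\qquad\Pi_2F_0=G_0+O(\Delta).$$
Iterating $k$ times gives $(\Pi_2\Pi_1)^kG_0=G_0+O(\Delta)$. Hence $G_0=\Pi_0G_0+O(\Delta)$. Applying $\Pi_1$ gives $F_0=\Pi_0G_0+O(\Delta)$ as well. ∎

### A.2 Proof of Proposition 1

It suffices to prove the bounds with $O(\eta)$ in place of $\eta$. Put $F=\varphi\circ g^a$, $G=\psi\circ g^b$ and $H=m^{-(1-\eta)/\max(d_a,d_b)}$. Lemma 1 gives $|F-G|\le CH^s$ on $S$. Hence $F-\tau$ and $G-\tau$ are $O(H^s)$ there.

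By (3), their Taylor polynomials on cells of scale $H$ are $O(H^s)$ on the surrounding boxes. Equivalence of norms on polynomials then gives
$$|\nabla(F-\tau)|,\ |\nabla(G-\tau)|\le CH^{s-1}\tag{6}$$
within distance $H$ of the supports. This proves the first bound, and also the second when $d_a\le d_b$.

Let $d_a>d_b$, and put
$$h=m^{-(s+1)/(sd_a+d_b)},\qquad r=h^sm^{(s-1)/d_a}.$$
Then $m^2r^{d_a}=h^{-d_b}\le m$. Cut the $(z,u)$-space into cells of scale $r$. In every cell containing at least two points of the Poisson subsample, choose two at random, say $i$ and $j$, and record $(z_i,w_i,w_j)$.

Records from different cells are independent. A cell yields a record with probability at least $c(mr^{d_a})^2$, and this probability does not depend on its $z$-box. The records therefore have mean measure $M\cdot\mathrm{Leb}\otimes\mu_b\otimes\mu_b$, with $M\ge cm^2r^{d_a}=ch^{-d_b}$.

Since $F=G$ at sample points, two uses of (6) give
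$$\begin{aligned}(G-\tau)(z_i,w_i)&=(F-\tau)(z_j,u_j)+O(rH^{s-1})\\&=(G-\tau)(z_i,w_j)+O(rH^{s-1}).\end{aligned}$$
Apply Lemma 1 to the records, with $G$ in both roles:
$$|G(z,w)-G(z,w')|\le C\big(h^{(1-\eta)s}+rH^{s-1}\big)\le h^sm^{O(\eta)}.$$
Finally take $w'=w_0$, and note that $h^s=m^{-e_{\rm pair}}$. ∎

### A.3 Classification from approximate features

**Lemma 2.** *Let $\zeta\in I^p$ give mass at least $cr^p$ to every ball of radius $r\le1$ centered in its support. Let $y$ obey the decision rule with $\zeta$ in place of $z$. Suppose that a feature $X$ of bounded dimension satisfies $|X-\tau(\zeta)|\le\Delta$, where the unknown map $\tau$ has bounded $C^s$ norm and $|\tau(\zeta)-\tau(\zeta')|\ge c|\zeta-\zeta'|$. Then $n$ samples of $(X,y)$ give expected error at most $C(\Delta+(\log n/n)^{e(p)})$.*

*Proof.* Put $h=\max\{\Delta^{1/s},(\log n/n)^{1/(s+p-1)}\}$, which we may assume is at most one. Tile the feature space by cubes $Q$ of side $h$. Let $Q^*$ be the concentric cube of side $C_1h$, for a large constant $C_1$.

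To classify on $Q$, minimize the empirical error on $Q^*$ over argmaxes of $K$ polynomials of degree at most $\ell$. Choose a constant classifier if one fits the data.

The latent points that can produce $X\in Q^*$ lie in a ball of radius $Ch$. Suppose this ball misses $\mathcal B$. Then the label is constant on $Q^*$. If $Q$ has positive probability, then $Q^*$ has probability at least $ch^p$. So all such cubes together contribute at most $e^{-cnh^p}$ to the error, which is $O(h^s)$ because $s>1$.

There are $O(h^{1-p})$ other cubes. Fix one, with a latent point $\zeta_0$, and let $W$ be a bounded left inverse of $D\tau(\zeta_0)$. With $v=\zeta-\zeta_0$,
$$W(X-\tau(\zeta_0))=v+q(v)+O(h^s),$$
where $q$ has bounded coefficients and only terms of degrees $2,\dots,\ell$. Truncate the formal inverse of $v+q(v)$ at degree $\ell$. This gives a polynomial in $X$ that recovers $\zeta$ to within $Ch^s$ on $Q^*$. So one of our candidates errs on $Q^*$ only when $\operatorname{dist}(\zeta,\mathcal B)\le Ch^s$.

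For a loss class of bounded VC dimension, the empirical minimizer has expected loss at most $C(\text{best loss}+\log n/n)$ (Boucheron et al., 2005, §5.1). Apply this to the loss $1\{X\in Q^*,\hat y\ne y\}$ and sum over the cubes, which have bounded overlap. The total is at most $Ch^s+Ch^{1-p}\log n/n\le Ch^s$. ∎

### A.4 Upper bounds in Theorems 1–3

**Theorem 1.** If $\sigma$ exceeds a small constant, use Lemma 2 with $\zeta=(z,w)$, $X=x^b$ and $\Delta=0$. Otherwise output $\operatorname{sign}\psi$, for any $\psi$ with
$$\|\psi\|_{C^s}\le C_2,\qquad|\psi(x_i^b)-\varphi(x_i^a)|\le L\sigma|\varphi(x_i^a)|\quad\text{for all }i.$$
Such a $\psi$ exists if $C_2$ is large. Indeed, fix $u_0\in S_a$ and put $\tau(z)=F(z,u_0)$. Extend $\tau$ to $\mathbb R^{d_0}$ and compose it with the $z$-part of the left inverse of $g^b$. By (1), the result is feasible.

Put
$$\kappa=C\log m/m,\qquad h=\max\{(\sigma\kappa)^{1/(s+d_b-1)},\kappa^{1/d_b}\},\qquad h_1=\kappa/h^{d_b-1}.$$
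Then $h_1\le h$ and $\sigma h_1\le h^s$. With probability at least $1-m^{-s}$, inequality (5) holds on all $(z,w)$-cells with these sides.

By (1) and continuity, $F$ vanishes at $z_1=0$, so $|F|\le C|z_1|$. Hence $E=\psi\circ g^b-\tau$ satisfies $|E|\le C\sigma|z_1|$ at sample points. By (5), $|E|\le C(\sigma|z_1|+h^s)$ on all of $S$.

Now $\tau$ has the sign of $z_1$ and $|\tau|\ge|z_1|/L$. Since $\sigma$ is small, the student errs only where $|z_1|\le Ch^s$. This set has probability $O(h^s)$. ∎

**Theorem 2.** The learner knows the supports $\mathcal X^\pm=g^a(\{\pm z_1\ge0\}\times S_a)$ of the two classes. Since $g^a$ is bi-Lipschitz, $\operatorname{dist}(x^a,\mathcal X^\mp)$ is comparable to $|z_1|$ on $\mathcal X^\pm$. Choose $(\varphi,\psi)\in\mathcal F$ with
$$\pm\varphi\ge c_1\operatorname{dist}(\cdot,\mathcal X^\mp)\quad\text{on }\mathcal X^\pm,$$
and output $\operatorname{sign}\psi$. For small $c_1$, the pair that reads off $z_1$ is feasible.

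The function $F=\varphi\circ g^a$ satisfies $z_1F\ge cz_1^2$ and vanishes at $z_1=0$. Integrating the gradient bound of Proposition 1 along $z_1$ gives the second part of (1), with $\sigma=2m^{-(s-1)/\max(d_a,d_b)+\eta}$.

The event used for Theorem 1 depends only on the latent sample. So that argument applies to this data-dependent teacher and to $\psi$, which interpolates it. The error is at most $m^{-e_{\rm foc}+O(\eta)}$. ∎

**Theorem 3.** Lemma 2 with $X=x^b$ gives error $C(\log n/n)^{e(d_b)}$ without using $x^a$.

For the other bound, set aside half of the labeled examples and form $\mathcal F$ from the remaining pairs. Fix a ball containing all possible $x^b$. Since $s>1$, the $C^s$ ball of radius $L$ has a finite cover by sets of small diameter $c_2$ in the $C^1$ norm on that ball. From each set that contains the second member of an aligned pair, select one such function. Let $\Psi$ be the vector of selected functions, and put $\tau(z)=\Psi(g^b(z,w_0))$.

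Every coordinate of $z$ is represented in $\mathcal F$. So, for small $c_2$, some $d_0$ coordinates of $\tau$ have Jacobian within $\frac12$ of the identity everywhere. Hence $|\tau(z)-\tau(z')|\ge|z-z'|/2$.

By Proposition 1, Lemma 2 applies to the reserved examples with $\zeta=z$, $X=\Psi(x^b)$ and $\Delta=Cm^{-e_{\rm pair}+\eta}$. Use whichever of the two learners has the smaller guarantee. ∎

## Appendix B: Proofs of the Lower Bounds

Unless stated otherwise, $y=\operatorname{sign}z_1$ and $\mu_a,\mu_b$ are uniform. Any further classes get very negative constant scores. The generators will be small $C^s$ perturbations of the identity, padded with zeros. Their inverses, multiplied by a fixed cutoff, satisfy the generation rule.

### B.1 Perturbing the student

Choose $J\asymp h^{1-d_b}$ disjoint balls of radius $h$ in $I^{d_b}$, with centers $b^{(j)}$ on $\{z_1=0\}$. Let $\Omega$ be a smooth function supported in the unit ball and equal to $w_1$ near the origin. Let $U$ be the divergence-free vector field with $z_1$-component $\partial_{w_1}\Omega$, $w_1$-component $-\partial_{z_1}\Omega$, and no others.

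For $\varepsilon\in\{0,1\}^J$, let $\Phi_\varepsilon$ be the time-one flow of $ch^s\sum_j\varepsilon_jU((\cdot-b^{(j)})/h)$. It preserves volume and maps each ball to itself. For small $c$, both it and its inverse are $C^s$-close to the identity.

Set $g^b=\Phi_\varepsilon^{-1}$ and write $b=x^b$. Then $z_1=b_1+\delta_\varepsilon(b)$ with $|\delta_\varepsilon|\le Ch^s$, and $z_i=b_i$ for $2\le i\le d_0$. Flipping $\varepsilon_j$ changes the label on a set $E_j$ of volume $\asymp h^{s+d_b-1}$.

**Lemma 3.** *For each $\varepsilon$, take a prior on instances with this $g^b$ and with $P\ge\nu/2$. Suppose that the resulting laws of the data are within total variation $\frac12$ whenever $\varepsilon,\varepsilon'$ differ in one coordinate. Then the minimax error is at least $ch^s$.*

*Proof.* This is Assouad's argument. The law of $b$ dominates $\mathrm{Leb}/2$. For any classifier, the volumes misclassified in $E_j$ under the two values of $\varepsilon_j$ sum to at least $|E_j|$. Averaging over $\varepsilon$ gives error at least $\frac18\sum_j|E_j|\ge ch^s$. ∎

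From now on, $\varepsilon$ and $\varepsilon'$ differ in one coordinate, and $B_0$ is the corresponding ball.

### B.2 Elementary bounds and Theorem 1

Take $g^a=\mathrm{id}$ and $P=\nu$. Then $(b,u)$ is uniform for every $\varepsilon$.

**(a)** The data agree unless some $b_i$ lies in $B_0$. Taking $h=cm^{-1/d_b}$ gives the bound $cm^{-s/d_b}$ in all three theorems. This settles the terms in $m$ of Theorems 2 and 3 when $d_a\le d_b$.

**(b)** If $x^a$ is withheld, the data agree unless a labeled point lies in $E_j$. Taking $h=cn^{-1/(s+d_b-1)}$ gives $cn^{-e(d_b)}$.

**(c)** For $d_0\ge2$, make the same construction on $I^{d_0}$, with $z_2$ in place of $w_1$. Put $x^a=(\Phi_\varepsilon^{-1}z,u)$ and $x^b=(\Phi_\varepsilon^{-1}z,w)$. The law of a pair does not depend on $\varepsilon$, so the argument of (b) gives $cn^{-e(d_0)}$ in Theorem 3. For $d_0=1$, use identity generators and the two thresholds $0$ and $1/(4n)$.

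**(d)** For Theorem 1, it remains to treat $\sigma\ge m^{-(s-1)/d_b}$. Take $F=z_1(1+\sigma u_1)$. Given $b$, the logit is uniform on an interval of length $\sigma|z_1|$, and it determines $y$. Flipping a coordinate of $\varepsilon$ moves the endpoints by $O(h^s)$, and only if $b\in B_0$. The total variation is therefore at most
$$Cmh^{d_b-1}\int_0^h\min\Big(1,\frac{h^s}{\sigma x}\Big)dx\le\frac{Cmh^{s+d_b-1}\log(1/h)}\sigma.$$
Take $h^{s+d_b-1}=c\sigma/(m\log m)$. This completes Theorem 1. ∎

### B.3 Randomizing the teacher

Assume from now on that $d_a>d_b$. Fix a small $\eta>0$ and put
$$H\asymp m^{-(1+\eta)/d_a}\ \ (1/H\in\mathbb N),\qquad A=m^{-\eta}H^s,\qquad k=\lceil2/\eta\rceil.$$
Tile $I^{d_{sa}}$ by cubes of side $H$, and let $\mu_a$ be uniform on the union of the concentric cubes of side $H/2$. This measure is regular, with a constant that depends only on the dimension.

Tile the slab $\{|z_1|\le H/2\}$ of $I^{d_0}$ by cubes of side $H$. A *block* is the product of a $z$-cube, a $u$-cube and $I^{d_{sb}}$. It has $\nu$-mass $H^{d_a}$. In each block, rescale $(z,u)$ to a coordinate $v\in I^{d_a}$.

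We will have $h\le H/10$. Place the balls of B.1 so that their $z$-projections lie in the central cubes of side $H/2$. We can still take $J\asymp h^{1-d_b}$, and $\Phi_\varepsilon$ now preserves every block.

Let $\chi$ be a smooth cutoff, supported in the interior of $I^{d_a}$ and equal to one on $\frac12I^{d_a}$. Let $p_\theta$ be the polynomial of degree less than $k$ with coefficient vector $\theta$. Independently for each block, draw $\theta$ from the standard Gaussian density $\pi$, conditioned on $|\theta|\le\log m$. Removing this conditioning changes each integral below by $O(m^{-j})$ for every $j$. We call such terms *negligible*.

The generator will be $g^a(z,u)=(z_1+\xi,z_2,\dots,z_{d_0},u)$, with $\xi=A\chi(v)v_1p_\theta(v)$ in B.4 and $\xi=A\chi(v)p_\theta(v)$ in B.5. In both cases $\|\xi\|_{C^s}\le Cm^{-\eta}\log m\to0$. An observed pair is equivalent to a *design point* $\zeta=(b,u)$ together with the first coordinate of $x^a$. Let $\varrho$ be the law of $\zeta$ in a block under $\nu$. It is uniform and does not depend on $\varepsilon$.

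For distinct points $v^1,\dots,v^j$ with $j\le k$, define
$$q_i(v)=\prod_{l\ne i}\frac{\langle v-v^l,v^i-v^l\rangle}{|v^i-v^l|^2},\qquad N_i=\prod_{l\ne i}|v^i-v^l|^{-1}.$$
Then $q_i(v^l)=1\{i=l\}$, and the coefficients of $q_i$ are $O(N_i)$. For independent draws from $\varrho$,
$$\mathbb E\big[N_i^{\,d_a-\eta}\mid\zeta_l\big]\le C\qquad\text{for all }i,l.\tag{7}$$
Indeed, $|x|^{-(d_a-\eta)}$ is locally integrable on $\mathbb R^{d_a}$. Integrate first over the points other than $i$ and $l$, and then over point $i$ if $i\ne l$.

In both constructions, a draw first selects a block, each with probability $H^{d_a}$, or else falls outside the slab. We reveal these selections to the learner. Some block is selected more than $k$ times with probability at most $H^{-d_a}(mH^{d_a})^{k+1}=O(1/m)$.

Given the selections, the data from different blocks are independent. Only blocks whose $z$-cube meets the projection of $B_0$ distinguish $\varepsilon$ from $\varepsilon'$. On average, at most $mH^{d_0}$ of these are selected. So if $T$ bounds the total variation for at most $k$ draws from one block, the total variation for all the pairs is at most
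$$mH^{d_0}T+O(1/m).\tag{8}$$

### B.4 Lower bound in Theorem 2

Take $\xi=A\chi v_1p_\theta$ and $P=(1+\partial_{z_1}\xi)\nu$. By change of variables, $x^a$ has law $\mathrm{Leb}\otimes\mu_a$. Since $\xi$ vanishes at $z_1=0$, the label is the sign of the first coordinate of $x^a$. So the law of $(x^a,y)$ is the same for all these instances.

Fix design points $\zeta_1,\dots,\zeta_j$ in a block. Let $v^i$ and $\tilde v^i$ be their rescaled latent coordinates under $\varepsilon$ and $\varepsilon'$. They differ only in the first coordinate, by $\delta_i/H$, where $\delta_i=\delta_{\varepsilon'}(b_i)-\delta_\varepsilon(b_i)$. Define an affine map $\Gamma$ by
$$p_{\Gamma\theta}=p_\theta+\sum_i\frac{\delta_i/A+\tilde v^i_1p_\theta(\tilde v^i)-v^i_1p_\theta(v^i)}{v_1^i}\,q_i.$$
The $i$-th term vanishes unless $b_i\in B_0$, and in that case $\chi(v^i)=\chi(\tilde v^i)=1$. Hence $(\varepsilon',\theta)$ and $(\varepsilon,\Gamma\theta)$ produce the same observations at these design points. The constant and linear parts of $\Gamma-\mathrm{id}$ are at most
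$$D=C\sum_{b_i\in B_0}\frac{h^sN_i}{A|v^i_1|}.$$

Under $\varepsilon$, the density of $(\theta,\zeta_1,\dots,\zeta_j)$ is $\pi(\theta)\prod_i(1+\partial_{z_1}\xi(v^i))$, up to a negligible term. This is a Gaussian times a polynomial in $\theta$ with bounded degree and coefficients. Replacing $v^i$ by $\tilde v^i$ changes the coefficients by $O(D)$. For small $D$, transport by $\Gamma$ changes such a density by $O(D)$ in $L^1$. Therefore $T\le C\,\mathbb E_\varrho\min(1,D)$, up to a negligible term.

By (7) and Jensen's inequality, the bound (8) is at most
$$Cmh^{d_b-1}\int_0^h\min\Big(1,\frac{h^sH}{Ax}\Big)dx+o(1)\le Cmh^{s+d_b-1}\frac HA\log\frac1h+o(1).$$
This tends to zero for $h^{s+d_b-1}=A/(Hm^{1+\eta})$. This choice has $h/H\to0$, because $d_a>d_b$. Lemma 3 gives error at least $m^{-e_{\rm foc}-O(\eta)}$. ∎

### B.5 Lower bound in Theorem 3

Take $\xi=A\chi p_\theta$. We let $P$ depend on $\theta$ in such a way that a block reveals $\varepsilon$ only through design points that nearly collide.

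**Step 1: the required reweighting.** For a design point $\zeta_i=(b_i,u_i)$, let $v^i$ now be the rescaled coordinate of the first $d_0$ entries of $b_i$ together with $u_i$. It does not depend on $\varepsilon$. Put $\delta_i=\delta_\varepsilon(b_i)$, and let $\tilde v^i$ be $v^i$ with $\delta_i/H$ added to its first coordinate. The rest of the observed pair is equivalent to the *response*
$$Y_i=\delta_i/A+\chi(\tilde v^i)p_\theta(\tilde v^i).$$
Define
$$p_{\Gamma\theta}=p_\theta+\sum_i\big[\delta_i/A+p_\theta(\tilde v^i)-p_\theta(v^i)\big]q_i.$$
Since $\chi(v^i)=\chi(\tilde v^i)=1$ whenever $\delta_i\ne0$, we have
$$Y_i=\chi(v^i)p_{\Gamma\theta}(v^i).\tag{9}$$

Put $t=m^\eta h^s/A$. Call $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_j)$ *separated* if $N_i\le1/t$ for all $i$. In that case the constant and linear parts of $\Gamma-\mathrm{id}$ are $O(m^{-\eta})$. Set
$$\lambda(\boldsymbol\zeta,\theta)=\begin{cases}\pi(\Gamma\theta)\det(D\Gamma)/\pi(\theta)&\text{if }\boldsymbol\zeta\text{ is separated},\\1&\text{otherwise}.\end{cases}$$
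This function is symmetric in the points. It equals $1+O(m^{-\eta}\log^2m)$ for $|\theta|\le\log m$.

For separated points, $\Gamma$ transports $\lambda\pi$ to $\pi$. By (9), *the law of the responses under $\lambda\pi$ then does not depend on $\varepsilon$.*

**Step 2: realizing the reweighting.** In each block, draw $\zeta^{(1)},\dots,\zeta^{(k)}$ from $\varrho$, independently of each other and of $\theta$. Put
$$\Lambda=\varrho+\frac1k\sum_{l=1}^k\omega_l\,\mathrm{Dirac}(\zeta^{(l)}),$$
with random weights $\omega\in[0,1]^k$ that we now specify.

For multi-indices $\alpha$ with $|\alpha|\le k$, let $Q_\alpha$ be the polynomials of degree at most $k$ that are dual to the monomials $\omega^\alpha$ in $L^2([0,1]^k)$. Given $\theta$ and the atoms, let $\omega$ have density $1+\sum_{\alpha\ne0}a_\alpha Q_\alpha$. For small $a_\alpha$ this is a probability density, and
$$\mathbb E\,\omega^\alpha=\prod_l(\alpha_l+1)^{-1}+a_\alpha.$$
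We take $a_\alpha$ to be a function $a$ of $\theta$ and of the unordered pairs $(\zeta^{(l)},\alpha_l)$ with $\alpha_l>0$.

Consider $\mathbb E[\Lambda^{\otimes N}\mid\theta]$ for $N\le k$. Restrict it to tuples with a fixed pattern of coincidences, in which distinct points $\zeta_1,\dots,\zeta_j$ have multiplicities $\alpha_1,\dots,\alpha_j$. Expanding the product shows that its density with respect to $\varrho^{\otimes j}$ is
$$\sum_{\mathcal I}c_{\mathcal I,\alpha}\Big[\prod_{i\in\mathcal I}(\alpha_i+1)^{-1}+a(\boldsymbol\zeta_{\mathcal I},\alpha_{\mathcal I},\theta)\Big],\qquad c_{\mathcal I,\alpha}=\frac{k!}{(k-|\mathcal I|)!}\,k^{-\sum_{i\in\mathcal I}\alpha_i}.\tag{10}$$
Here $\mathcal I$ is the set of points that come from atoms. It ranges over the subsets of $\{1,\dots,j\}$ that contain every $i$ with $\alpha_i\ge2$. For the empty set, $a=0$.

Let $M_\alpha$ be the constant value of (10) when $a\equiv0$. Define $a$ by induction on $j$ through
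$$\sum_{\mathcal I}c_{\mathcal I,\alpha}\,a(\boldsymbol\zeta_{\mathcal I},\alpha_{\mathcal I},\theta)=M_\alpha\big(\lambda(\boldsymbol\zeta,\theta)-1\big).$$
The coefficient of the full set is positive, so this determines $a$. The solution is symmetric and is $O(m^{-\eta}\log^2m)$, so the density of $\omega$ is valid. With this choice, (10) equals $M_\alpha\lambda(\boldsymbol\zeta,\theta)$.

**Step 3: the instance.** Let $P=\nu$ outside the slab. Let $|\Lambda|\le2$ denote the total mass of $\Lambda$. A draw that selects a block takes its design point from
$$\Lambda/2+(1-|\Lambda|/2)\,\mathrm{Dirac}(*),\tag{11}$$
where $*$ is a fixed point of $S$ with $z_1=\frac12$. Its latent coordinates are obtained through $\Phi_\varepsilon$. Then $P\ge\nu/2$.

We check the margin condition in the decision rule. There are $kH^{1-d_a}$ atoms in the slab, each of mass at most $H^{d_a}/2k$. Their values $|z_1|$ are independent and uniform on $[0,H/2]$. For an empirical distribution function $\hat F$ of independent uniform variables on $[0,1]$, Daniels (1945) proved that $\Pr(\sup_x\hat F(x)/x\ge100)=1/100$.

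So, with probability $0.99$, the atoms with $|z_1|\le r$ have total mass at most $100r$ for every $r$. On this event the instance is admissible. Conditioning the prior on it changes the law of the data by at most $0.01$ in total variation. We may therefore compute with the unconditioned prior.

**Step 4: total variation.** Attach to each design point its response, and average over $\theta$. By Step 2, the moment measures of $\Lambda$ on each coincidence pattern are obtained by weighting the responses by $M_\alpha\lambda\pi$, up to a negligible term.

For separated points, Step 1 shows that the result is the same for $\varepsilon$ and $\varepsilon'$. For other points $\lambda=1$, so the result is the same unless some $b_i\in B_0$. By (7) and Markov's inequality, the remaining configurations have $\varrho^{\otimes j}$-measure at most
$$Ch^{d_b}H^{-d_0}t^{d_a-\eta}.$$

Expanding the powers of $1-|\Lambda|/2$ shows that the law of at most $k$ draws from (11) is a fixed bounded linear function of these moment measures. So the same bound holds for $T$, up to a negligible term.

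The labels under $\varepsilon$ and $\varepsilon'$ are functions of $b$ that differ only on the set $E_j\subset B_0$ of the flipped coordinate. Since $\mathbb E\Lambda/2\le\varrho$, each draw lies in that set with probability at most $|E_j|$. By (8), the total variation between the full data sets is at most
$$Cmh^{d_b}t^{d_a-\eta}+Cnh^{s+d_b-1}+0.02+o(1).\tag{12}$$

Fix $\eta'>0$ and take
$$h=\min\big\{cn^{-1/(s+d_b-1)},\ m^{-(s+1)/(sd_a+d_b)-\eta'}\big\}.$$
At $\eta=0$, the first term of (12) has order $m^{s+1}h^{sd_a+d_b}\le m^{-\eta'}$. It increases with $h$, and its exponent is continuous in $\eta$. So it tends to zero once $\eta$ is small enough. For such $\eta$ we also have $h/H\to0$, because $d_a>d_b$. For small $c$, (12) is then below $\frac12$.

Lemma 3 gives error at least $c\min\{n^{-e(d_b)},m^{-e_{\rm pair}-s\eta'}\}$. Together with B.2, this proves the lower bounds of Theorem 3.

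When $m=n$, the exponent is $\min\{e(d_0),\max(e(d_b),e_{\rm pair})\}$. Both $e(d_0)$ and $s/d_b$ exceed $e(d_b)$. So there is a gain exactly when $(s+1)(s+d_b-1)>sd_a+d_b$, which is (2). ∎

**Remarks.** First, Theorems 2 and 3 determine the exponents and leave the subpolynomial factors open. Second, their hardest instances have a disconnected support $S_a$, and those for Theorem 3 also have atoms. The upper bounds hold on every subclass of the MVD, but further assumptions on $P$ may permit faster rates. The lower bound of Theorem 1 already holds for independent uniform blocks. Third, Theorems 1 and 2 are proved for two classes, while Theorem 3 covers every fixed $K$.
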